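# How Many Bits Does It Take to Find a Separating Hyperplane?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two machines each hold part of a dataset in $\mathbb R^d$ that is linearly separable with margin $\gamma$, and they want to find a separating hyperplane. The best known protocols exchange $\tilde O(\min\{d^2,\sqrt d/\gamma,1/\gamma^2\})$ bits. For inverse-polynomial margins, the known lower bounds against interactive protocols are only near-linear in $d$. We prove that every randomized protocol needs $\tilde\Omega(\min\{d^{3/2},\sqrt d/\gamma,1/\gamma^2\})$ bits. This determines the communication complexity up to logarithmic factors whenever $d\ge1/\gamma$. We also prove that $r$-round protocols need $\Omega(d^2/r)$ bits, already at margin $\tilde\Theta(1/(r\sqrt d))$. As consequences, we obtain a quadratic memory lower bound for multi-pass streaming and a superlinear lower bound for two-party convex minimization at inverse-polynomial accuracy. The proofs rest on an entropic form of the Busemann–Straus–Grinberg inequality for sections of star bodies.

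## 1 Introduction

When a training set is split between machines, fitting a linear classifier requires communication. The machines can run the Perceptron and exchange $1/\gamma^2$ vectors [4]. They can run a cutting-plane method and exchange $\tilde O(d)$ vectors [23, 24]. They can also run an accelerated coordinate method and exchange $\tilde O(\sqrt d/\gamma)$ scalars [1, 17]. In each case, a random projection first reduces the dimension to $\tilde O(1/\gamma^2)$ if it is larger [3].

It has not been known whether so much communication is necessary. A separator can be described in $\tilde O(d)$ bits and verified locally, which makes it hard to prove that finding one costs more. To our knowledge, the existing bounds that exceed $\tilde O(d)$ either allow only one message [11], require exponential precision [24], or restrict the operations of the algorithm [2, 20].

We prove a lower bound without these restrictions. *For all $d\ge1/\gamma$, the number of bits needed to find a separator is*
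$$\tilde\Theta\left(\min\left\{\frac{\sqrt d}{\gamma},\ \frac1{\gamma^2}\right\}\right).$$
The upper bound (Theorem 1) adapts known algorithms, and the lower bound (Theorem 4) is our main contribution. For $d<1/\gamma$ we obtain $\tilde\Omega(d^{3/2})$, which does not match the known protocols. We also show that efficient protocols must be highly interactive: with few rounds, the machines can do little better than send their data (Theorem 5).

**Notation.** Logarithms are natural unless marked otherwise. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The Euclidean norm is $|\cdot|$, and $P_E$ is the orthogonal projector onto a subspace $E$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. We often use the variational inequality
$$\mathbb E_P\log X\le D(P\|Q)+\log\mathbb E_QX\qquad(X\ge0),\tag{1}$$
and its consequence $P(\mathcal E)\log(1/Q(\mathcal E))\le D(P\|Q)+\log2$ for an event $\mathcal E$.

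**The Dataset.** There are at most $N$ examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, where $N\ge2$. We work with the signed examples $a_i=y_ix_i$.

**Assumption 1.** (Margin) *Every example satisfies $|a_i|\le1$, and some unit vector $w^\star$ satisfies $\langle a_i,w^\star\rangle\ge\gamma$ for all $i$.*

A *separator* is any $w$ with $\langle a_i,w\rangle>0$ for all $i$. It need not have a large margin itself.

**The Protocol.** The examples are divided arbitrarily between Alice and Bob, who have shared randomness and unlimited computation. The *cost* of a protocol is the largest number of bits it exchanges. It has $r$ *rounds* if it consists of at most $r$ alternating messages. It *finds separators* if, on every dataset satisfying Assumption 1, a designated player outputs a separator with probability at least $2/3$.

## 2 Separation along shared random directions

We first describe the protocol that our lower bound will match. Put $a_0=0$ and
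$$f(w)=\log\sum_{i\ge0}e^{-\langle a_i,w\rangle}.$$
Then $f\ge0$, and every $w$ with $f(w)<\log2$ is a separator. A directional derivative of $f$ can be computed from two scalars per player. Algorithm 1 is accelerated random-direction descent on $f$, with a parameter $\Lambda=\Theta(\log N)$.

> **Algorithm 1.** Set $w_0=z_0=0$, $c_t=t/(2d\Lambda)$ and $A_t=c_1+\dots+c_t$. For $t=1,\dots,M$:
>
> 1. Set $v=(A_{t-1}w_{t-1}+c_tz_{t-1})/A_t$, and draw a shared uniform $g\in\{\pm1\}^d$.
> 2. Communicate to approximate $s=\langle\nabla f(v),g\rangle$.
> 3. Set $w_t=v-sg/\Lambda$ and $z_t=z_{t-1}-c_tsg$.
>
> Return $w_M$.

**Theorem 1.** *Algorithm 1, preceded by a random projection when $d$ is large, finds separators at cost $O\big(\min\{\sqrt d/\gamma,1/\gamma^2\}\log^3(N/\gamma)\big)$.*

The ideas behind this bound come from [1, 3, 17, 21]. Appendix A gives a proof that counts bits.

## 3 Can any protocol do better?

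We study a game in which the players must find the intersection of two subspaces. Dagan, Kur and Shamir [11] used a one-message game of this kind. Throughout, $n$ is a sufficiently large multiple of $4$, and $L=\lceil\log_2n\rceil$.

**Definition 1.** (Intersection game) *Draw $\theta$ uniformly from the unit sphere $\mathbb S^{n-1}$. Given $\theta$, draw $U$ and $V$ independently and uniformly among the $n/2$-dimensional subspaces containing $\theta$. Alice receives $U$ and Bob receives $V$. Both see a hint $Z$, which is a function of $\theta$ with at most $e^h$ values. They run a deterministic protocol and output a unit vector $\hat\theta$ determined by $Z$ and their messages.*

A *transcript* consists of $Z$ followed by the messages of a finite protocol. By rotation invariance, $U$ is uniform on the Grassmannian, and given $U$ the vector $\theta$ is uniform on the unit sphere of $U$.

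Our first lemma compares what the players learn about $\theta$ with what an observer learns.

**Lemma 1.** *Every transcript $T$ satisfies*
$$I(T;\theta\mid U)+I(T;\theta\mid V)\le I(T;\theta)+h.$$

*Proof.* We start with the usual comparison of internal and external information [5]. Fix the transcript preceding a message. Given the sender's input, the message has zero entropy. Given the receiver's input, it has at most the entropy it has for an observer. Summing over messages, and using $H(Z\mid U)+H(Z\mid V)\le H(Z)+h$, gives
$$H(T\mid U)+H(T\mid V)\le H(T)+h.\tag{2}$$
Next, $T$ is a function of $(\theta,U,V)$, and $U,V$ are independent given $\theta$. Hence
$$I(T;U\mid\theta)\le I(T,V;U\mid\theta)=I(T;U\mid V,\theta)=H(T\mid V,\theta).$$
Equivalently, $H(T\mid U,\theta)+H(T\mid V,\theta)\ge H(T\mid\theta)$. Subtract this from (2). ∎

### 3.1 Bounding the Information in One Message

We now show that each player learns at least about half of what the observer learns. We use the following theorem of Busemann and Straus [9] and Grinberg [16], in the form given for bounded Borel sets by Gardner [13]. If $\mathcal K\subset\mathbb R^n$ is a bounded Borel set, $1\le k<n$, and $U$ is a uniform $k$-dimensional subspace, then
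$$\mathbb E\left(\frac{\mathrm{vol}_k(\mathcal K\cap U)}{\omega_k}\right)^n\le\left(\frac{\mathrm{vol}_n(\mathcal K)}{\omega_n}\right)^k.\tag{3}$$
Here $\omega_j$ is the volume of the $j$-dimensional unit ball. We pass from (3) to entropies by a standard duality [10].

**Lemma 2.** *Every finite-valued random variable $S$, jointly distributed with $(\theta,U)$, satisfies*
$$I(S;\theta)\le2I(S;\theta\mid U)+\frac2nI(S;U).$$

*Proof.* For a bounded Borel function $\varphi\ge0$ on the sphere, let $R\varphi(U)=\mathbb E[\varphi(\theta)\mid U]$. Apply (3) with $k=n/2$ to the star-shaped set with radial function $\varphi^{1/k}$. In polar coordinates, it reads
$$\mathbb E\,[R\varphi(U)^n]\le\big(\mathbb E\,\varphi(\theta)^2\big)^{n/2}.\tag{4}$$

Fix a value $s$ of positive probability. Let $P$ be the law of $(\theta,U)$, and let $P^s$ be its law given $S=s$, with expectation $\mathbb E^s$. Take $\varphi=(dP^s_\theta/dP_\theta)^{1/2}$. This function is bounded, and the right side of (4) equals $1$. Apply (1) first to $\theta$ given $U$, and then to $U$:
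$$
\begin{aligned}
\tfrac12D(P^s_\theta\|P_\theta)=\mathbb E^s\log\varphi(\theta)
&\le\mathbb E^sD(P^s_{\theta|U}\|P_{\theta|U})+\mathbb E^s\log R\varphi(U)\\
&\le\mathbb E^sD(P^s_{\theta|U}\|P_{\theta|U})+\tfrac1nD(P^s_U\|P_U).
\end{aligned}
$$
Averaging over $s$ proves the lemma. ∎

By Lemma 1, the inequality of Lemma 2 is nearly tight for both players at every point of a protocol. This leaves little room for the next message. We state the consequence with an auxiliary variable $Y$, which we will need later.

**Lemma 3.** *Let $T$ be a transcript, let $Y$ be finite-valued and jointly distributed with $(T,\theta,U)$, and let $W$ be a finite-valued function of $(T,Y,U)$. Then*
$$I(Y,W;\theta\mid T)\le2I(Y;\theta\mid T,U)+2h+\frac4nH(T,Y,W).$$
*The same holds with $V$ in place of $U$.*

*Proof.* Lemma 2 applied to $V$ gives $I(T;\theta\mid V)\ge\frac12I(T;\theta)-H(T)/n$. Lemma 1 then yields
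$$2I(T;\theta\mid U)\le I(T;\theta)+2h+\tfrac2nH(T).$$
Lemma 2 with $S=(T,Y,W)$ gives
$$I(T;\theta)+I(Y,W;\theta\mid T)\le2I(T;\theta\mid U)+2I(Y;\theta\mid T,U)+\tfrac2nH(T,Y,W),$$
because $W$ is determined by $(T,Y,U)$. Combine the two inequalities. ∎

**Theorem 2.** *If a protocol for the intersection game has $r$ rounds and cost at most $C$, where $C\ge n$, then*
$$\mathbb E\langle\theta,\hat\theta\rangle^2\le\frac{20r}{n}\left(h+\frac Cn\right).$$

*Proof.* By Lemma 3 with constant $Y$, each message increases the information about $\theta$ by at most $2h+4(h+C)/n$. So the final transcript satisfies $I(T;\theta)\le h+r(3h+4C/n)$.

For a fixed unit vector $y$, the even moments of $\sqrt n\langle\theta,y\rangle$ are at most those of a standard Gaussian. Therefore $\mathbb E\exp(n\langle\theta,y\rangle^2/4)\le\sqrt2$. Apply (1) to the joint law of $(T,\theta)$ and the product of its marginals:
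$$\tfrac n4\,\mathbb E\langle\theta,\hat\theta\rangle^2\le I(T;\theta)+\tfrac12\log2\le5r(h+C/n).\qquad∎$$

### 3.2 Handling Arbitrarily Many Rounds

Theorem 2 gives nothing when the players alternate single bits. To handle such protocols, we cut the conversation into blocks of $\tilde\Theta(n)$ bits and show that a block achieves little more than one message. Set
$$\alpha=\frac1L,\qquad\beta=\frac{\alpha^2n}{100},\qquad\delta=n^{-2},\qquad\eta=\delta\sqrt n.$$
For each proper subspace $E$, fix a $\delta$-net $\mathcal N(E)$ of the unit sphere of $E^\perp$ with at most $(3/\delta)^n$ points. Call a unit vector $y$ *aligned* with $U$ if
$$|P_Uy|^2>\frac{1+\alpha}2.$$

The idea is as follows. If $y$ is not aligned, projecting it onto $U$ and normalizing nearly doubles $\langle\theta,y\rangle^2$. By Lemma 3, this operation at most doubles the information that $y$ carries about $\theta$, up to an additive term. A vector that carries little information is unlikely to be aligned, so the operation can be repeated. Since the overlap cannot exceed $1$, it must have been small at the start. For this argument to work, we first remove the aligned directions that the conversation has exposed.

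**The audited protocol.** Take a protocol of cost at most $C$, where $C\ge n$, and assume $h\le\beta/2$. Call the hint block $0$. Cut the communication into blocks $1,\dots,B$ of $\lfloor\beta/2\rfloor$ bits, padding if necessary. Each block has at most $e^{\beta/2}$ values, and $B=O(L^2C/n)$.

Between consecutive blocks we insert an *audit*, in which only Alice speaks. Audits play the role of the density-restoring step in lifting theorems [15]. Alice keeps a private subspace $F$, and there is a public subspace $E$. Both start at $\{0\}$. The original protocol ignores the audits.

> **Algorithm 2 (Audit).** Repeat the following while fewer than $n/4$ positive answers have been given in total, and some $y\in\mathcal N(E)$ is aligned with probability greater than $e^{-\beta}$ given the current transcript.
>
> 1. Take the first such $y$. Alice answers whether it is aligned.
> 2. If it is, she sets $y^\circ=y-P_Fy$ and normalizes $P_Uy^\circ$ and $P_{U^\perp}y^\circ$. She adds these two vectors to $F$ and *reports* their nearest points in $\mathcal N(\{0\})$. The reported vectors are added to $E$.

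An audit terminates because the nets are finite and a vector with a negative answer is never tested again. Let $J$ be the total number of positive answers. Call the protocol *saturated* once there have been $n/4$ of them.

By induction, the vectors added to $F$ are orthonormal, and each lies in $U$ or $U^\perp$. The matrix of reported vectors differs from the matrix of these vectors by at most $\eta$ in operator norm. Hence $\dim E=\dim F\le n/2$, and
$$P_FP_U=P_UP_F,\qquad\|P_E-P_F\|\le\eta.\tag{5}$$

The normalizations in step 2 are almost surely well defined. Indeed, $|P_Fy|\le\eta<1$, while all earlier positively answered vectors lie in $F$. These vectors are therefore linearly independent. Only finitely many such sequences can occur, and each almost surely remains independent after projection onto $U$ or $U^\perp$.

**Lemma 4.** *We have $\mathbb EJ\le(h+C)/\beta$. The full audited transcript has entropy $O(L^3(h+C))$.*

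*Proof.* Call the hint, the original bits and the audit answers *control symbols*. Let $H_{\rm c}$ be the expected sum of $\log(1/\Pr[\text{symbol}\mid\text{past}])$ over the control symbols, where the past includes the reports. An answer that is positive with probability $p>e^{-\beta}$ has entropy at most $p\log(1/p)+p\le(\beta+1)p$. Thus
$$H_{\rm c}\le h+C+(\beta+1)\mathbb EJ.\tag{6}$$

Let $P$ be the joint law of $U$ and the audited transcript. Define a second law $Q$ as follows. Draw $U$ uniformly. Draw each control symbol from its $P$-conditional law given the past transcript, using randomness independent of $U$. After a positive answer, compute the reports from $U$ as in step 2. Stop if the transcript has $P$-probability zero. Then
$$\frac{dP}{dQ}=\prod_{\text{control symbols}}\frac{P(\text{symbol}\mid\text{past},U)}{P(\text{symbol}\mid\text{past})}.$$
The numerators are at most $1$, so $D(P\|Q)\le H_{\rm c}$.

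Under $Q$, fix the independent randomness, and let $y_1,y_2,\dots$ be the positively answered vectors. Each $y_i$ is determined by $P_Uy_1,\dots,P_Uy_{i-1}$. Condition on these projections. They determine $F$, and they are unchanged when $U$ is moved by an orthogonal map that fixes $F$ pointwise. By induction, $U\cap F^\perp$ is therefore a uniform $q$-dimensional subspace of the $2q$-dimensional space $F^\perp$, where $q=n/2-(i-1)\ge n/4$.

It follows that $|P_Uy_i^\circ|^2/|y_i^\circ|^2$ is distributed as $X/(X+X')$, for independent $\chi^2_q$ variables $X$ and $X'$. For $0<a<1$, Chernoff's bound with parameter $a/(2-2a^2)$ gives
$$\Pr\left[\frac X{X+X'}\ge\frac{1+a}2\right]=\Pr[(1-a)X-(1+a)X'\ge0]\le(1-a^2)^{q/2}.$$
By (5), $|P_Uy_i|^2\le\eta^2+|P_Uy_i^\circ|^2$, and $\eta^2\le\alpha/4$. Taking $a=\alpha/2$, the conditional probability that $y_i$ is aligned is at most
$$e^{-\alpha^2n/32}\le e^{-3\beta}.\tag{7}$$

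Successive conditioning now shows that
$$\mathbb E_Q\big[e^{3\beta J}\,\mathbf 1\{y_1,\dots,y_J\text{ are all aligned}\}\big]\le1.$$
Under $P$ the indicator equals $1$, so (1) gives $3\beta\,\mathbb EJ\le H_{\rm c}$. With (6) and $\beta\ge1$, this proves the first claim. The reports contribute entropy at most $2n\log(3/\delta)\,\mathbb EJ$, which proves the second. ∎

Let $T_j$ be the audited transcript at the end of block $j$, and let $E_j$ be the public subspace during that block. Thus $E_0=\{0\}$. Define
$$\Delta=K_0\left(h+\frac{L^3C}n\right).$$
By Lemma 4, we can choose the absolute constant $K_0$ so that
$$\Delta\ge1,\qquad\Delta\ge4\,\mathbb EJ,\qquad\Delta\ge2h+\frac4n\big(H(T_B)+2n\log(3/\delta)\big).\tag{8}$$

**Lemma 5.** *Fix $j$, and write $T=T_j$ and $E=E_j$. Every random vector $Y_0\in\mathcal N(E)$, jointly distributed with $(T,\theta)$, satisfies*
$$\mathbb E\langle\theta,Y_0\rangle^2\le\frac{17L}{\beta}\big(I(Y_0;\theta\mid T)+\Delta\big).$$

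*Proof.* Let $\mathcal G$ be the event that the protocol is not saturated when block $j$ begins. By Markov's inequality and (8), $\Pr[\mathcal G^c]\le\Delta/n$.

*Step 1: alignment requires information.* On $\mathcal G$, each $y\in\mathcal N(E)$ is aligned with probability at most $e^{-\beta}$, given the transcript before block $j$. For $j\ge1$ this is the stopping rule of the audit. For $j=0$ it is (7) with $F=\{0\}$.

Take a union bound over the at most $e^{\beta/2}$ values of the block. If $Y\in\mathcal N(E)$ is independent of $U$ given $T$, we obtain $\Pr[\mathcal G,\ Y\text{ aligned}]\le e^{-\beta/2}$. For a general $Y\in\mathcal N(E)$, the relative entropy between the law of $(T,Y,U)$ and its conditionally independent version is $I(Y;U\mid T)$. Hence
$$\Pr[\mathcal G,\ Y\text{ aligned with }U]\le\frac2\beta\big(I(Y;U\mid T)+\log2\big).\tag{9}$$

*Step 2: a chain of projections.* Given $(T,\theta)$, draw $U_1,\dots,U_L$ from the conditional law of $U$, independently of each other and of $Y_0$. Each triple $(T,\theta,U_\ell)$ has the law of $(T,\theta,U)$, so Lemma 3, (5) and (9) apply to it.

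Let $Y_\ell$ be the point of $\mathcal N(E)$ nearest to the normalization of $P_{E^\perp}P_{U_\ell}Y_{\ell-1}$. If that vector is zero, use a fixed point of the net. Put $I_\ell=I(Y_\ell;\theta\mid T)$.

Since $Y_{\ell-1}$ and $U_\ell$ are independent given $(T,\theta)$,
$$I(Y_{\ell-1};U_\ell\mid T)+I(Y_{\ell-1};\theta\mid T,U_\ell)=I_{\ell-1}.\tag{10}$$
Lemma 3 with $Y=Y_{\ell-1}$ and $W=Y_\ell$, together with (8), gives $I_\ell\le2I_{\ell-1}+\Delta$. Thus $I_\ell+\Delta\le2^\ell(I_0+\Delta)$.

Let $\mathcal A_\ell$ be the event that $Y_{i-1}$ is aligned with $U_i$ for some $i\le\ell$. By (9) and (10),
$$\Pr[\mathcal G\cap\mathcal A_\ell]\le\frac2\beta\sum_{i=0}^{\ell-1}(I_i+\Delta)\le\frac{2^{\ell+1}}\beta(I_0+\Delta).\tag{11}$$

*Step 3: growth of the overlap.* Let $\rho=\sqrt{2/(1+\alpha)}$, and suppose that $y=Y_{i-1}$ is not aligned with $U_i$. Since $y\perp E$, (5) gives $|P_EP_{U_i}y|\le2\eta$. Since $\theta\in U_i$, we have $\langle\theta,P_{U_i}y\rangle=\langle\theta,y\rangle$. Also $|P_{E^\perp}P_{U_i}y|\le1/\rho$. Therefore
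$$|\langle\theta,Y_i\rangle|\ge\rho\big(|\langle\theta,y\rangle|-2\eta\big)-\delta\ge\rho|\langle\theta,Y_{i-1}\rangle|-4\eta.$$
Outside $\mathcal A_\ell$, iterate this inequality and use $|\langle\theta,Y_\ell\rangle|\le1$. For $\ell\le L$ and large $n$, we get
$$|\langle\theta,Y_0\rangle|\le\rho^{-\ell}+4L\eta\le\sqrt e\,2^{-\ell/2}+4Ln^{-3/2}\le2\cdot2^{-\ell/2}.$$

So the event $\langle\theta,Y_0\rangle^2>4\cdot2^{-\ell}$ is contained in $\mathcal A_\ell$. Summing over dyadic ranges and using (11),
$$
\mathbb E\langle\theta,Y_0\rangle^2\le\Pr[\mathcal G^c]+\frac4n+\sum_{\ell=1}^L8\cdot2^{-\ell}\Pr[\mathcal G\cap\mathcal A_\ell]\le\frac{5\Delta}n+\frac{16L}\beta(I_0+\Delta).
$$
The lemma follows because $5/n\le L/\beta$. ∎

**Theorem 3.** *Suppose $h\le n/(200L^2)$. If a protocol for the intersection game has cost at most $C$, where $C\ge n$, then, regardless of its number of rounds,*
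$$\mathbb E\langle\theta,\hat\theta\rangle^2\le K\,\frac{L^5C}{n^2}\left(h+\frac{L^3C}n\right).$$

*Proof.* Fix $j<B$. Let $W$ be the messages of the audit following block $j$. They are a function of $(T_j,U)$, so Lemma 3 and (8) give $I(W;\theta\mid T_j)\le\Delta$.

The space $G_j=E_{j+1}\cap E_j^\perp$ is determined by $(T_j,W)$ and has dimension at most $2J$. Fix a $\frac12$-net of its unit sphere with at most $5^{\dim G_j}$ points. Take the net point with the largest inner product with $\theta$, and round it to $Y_0\in\mathcal N(E_j)$. If $G_j=\{0\}$, use a fixed $Y_0\in\mathcal N(E_j)$. Then
$$|P_{G_j}\theta|\le2|\langle\theta,Y_0\rangle|+2\delta,\qquad I(Y_0;\theta\mid T_j)\le\Delta+2\log5\cdot\mathbb EJ\le2\Delta.$$
Lemma 5 gives $\mathbb E|P_{G_j}\theta|^2=O(L\Delta/\beta)$. Since $E_B$ is the orthogonal sum of the $G_j$,
$$\mathbb E|P_{E_B}\theta|^2=O(BL\Delta/\beta).$$

Finally, normalize $P_{E_B^\perp}\hat\theta$ and round it to $Y\in\mathcal N(E_B)$, again using a fixed point if the projection is zero. Then
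$$|\langle\theta,\hat\theta\rangle|\le|P_{E_B}\theta|+|\langle\theta,Y\rangle|+\delta.$$
The vector $Y$ is a function of $T_B$, so Lemma 5 gives $\mathbb E\langle\theta,Y\rangle^2=O(L\Delta/\beta)$. Substituting the values of $B$, $\beta$ and $\Delta$ completes the proof. ∎

### 3.3 From Subspaces to Separating Hyperplanes

We now turn the game into a classification problem. The hint will consist of $m$ rounded coordinates of $\theta$. A longer hint makes the game easier, but it also gives a dataset with a larger margin. Write $v_{\le m}$ for the projection of $v$ onto the first $m$ coordinates, and let
$$\mathrm{res}(v)=\big(|P_{U^\perp}v|^2+|P_{V^\perp}v|^2\big)^{1/2}.$$

**Lemma 6.** *There is an absolute constant $K_1\ge1$ such that, for $1\le m\le n/2$, with probability at least $0.9$ every $v\in\mathbb R^n$ satisfies*
$$|v|\le K_1\frac nm\big(\mathrm{res}(v)+|v_{\le m}|\big).$$

This follows from standard Gaussian matrix estimates and is proved in Appendix B.

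**Lemma 7.** *Let $1\le m\le n/2$, $d>n$ and $\gamma\le m/(60K_1n^{3/2})$. Suppose an $r$-round protocol of cost $C$ finds separators for datasets of at most $4n$ examples. Then some protocol for the intersection game has $h=O(mL)$, at most $r+1$ rounds, cost at most $C+4n$, and $\mathbb E\langle\theta,\hat\theta\rangle^2\ge1/8$.*

*Proof.* Put $\varepsilon=m/(10K_1n^{3/2})$. The hint consists of the multiples $z_1,\dots,z_m$ of $\varepsilon$ nearest to $\theta_1,\dots,\theta_m$, so $h=O(mL)$. The players form the following signed examples in $\mathbb R^{n+1}\subseteq\mathbb R^d$.

- Alice forms $\frac12(\pm a,\varepsilon)$ for each $a$ in an orthonormal basis of $U^\perp$.
- Bob does the same for $V^\perp$.
- Alice also forms $\frac12(\pm e_j,\varepsilon\mp z_j)$ for $j\le m$, where $e_j$ is the $j$-th coordinate vector.

There are at most $4n$ examples, each of norm at most $1$. The unit vector $(\theta,1)/\sqrt2$ has margin at least $\varepsilon/(4\sqrt2)\ge\gamma$.

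Let $(x,t)$ be any separator. Adding the inequalities for a pair of examples shows that $t>0$, so we may rescale to $t=1$. Then $|\langle a,x\rangle|<\varepsilon$ for all $n$ basis vectors, and $|x_j-z_j|<\varepsilon$ for $j\le m$. On the event of Lemma 6,
$$|x-\theta|\le K_1\frac nm\left(\varepsilon\sqrt n+\tfrac32\varepsilon\sqrt m\right)\le\frac14.$$

The player holding $x$ rounds $x/|x|$ to a point $\hat\theta$ in a $\frac14$-net of the sphere of size at most $9^n$, and sends it using $4n$ bits. Then $|\hat\theta-\theta|\le3/4$, so $\langle\theta,\hat\theta\rangle\ge1/2$. This happens with probability at least $2/3-1/10>1/2$. Hence $\mathbb E\langle\theta,\hat\theta\rangle^2\ge1/8$, and we can fix the randomness of the protocol while preserving this inequality. ∎

**Theorem 4.** *Let $d$ and $1/\gamma$ exceed an absolute constant, and let $N\ge4\min\{d,1/\gamma^2\}$. Every protocol that finds separators has cost at least*
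$$\frac{c}{\log^{12}\min\{d,1/\gamma\}}\cdot\min\left\{d^{3/2},\ \frac{\sqrt d}\gamma,\ \frac1{\gamma^2}\right\}.$$

*Proof.* Suppose first that $n$ and $m$ satisfy the hypotheses of Lemma 7 and that $\sqrt n\le m\le c_1n/L^6$, for a small constant $c_1$. With $C'=C+4n$, Theorem 3 gives
$$\frac18\le K\left(\frac{L^6mC'}{n^2}+\frac{L^8C'^2}{n^3}\right).$$
Since $m\ge\sqrt n$, this forces $C'\ge cn^2/(mL^6)$. If $c_1$ is small enough, this lower bound is at least $8n$. Hence
$$C\ge\frac{cn^2}{2mL^6}.\tag{12}$$

It remains to choose $n$ and $m$. A protocol for one margin also works for every larger margin, so it suffices to treat $\gamma\ge1/d$. Put $\lambda=\log(1/\gamma)$. Let $n$ be the largest multiple of $4$ with
$$n\le\min\{d-1,\ c_2\gamma^{-2}\lambda^{-12}\},$$
and let $m=\lceil60K_1\gamma n^{3/2}\rceil$.

Then $4n\le N$ and $L=O(\lambda)$. For large $d$ and $1/\gamma$ we have $\gamma n\ge1/2$, so $m\ge\sqrt n$. Also $m\le K\sqrt{c_2}\,n/\lambda^6\le c_1n/L^6$ when $c_2$ is small. Thus (12) applies, and
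$$C\ge\frac{c\sqrt n}{\gamma\lambda^6}\ge c\min\left\{\frac{\sqrt d}{\gamma\lambda^6},\ \frac1{\gamma^2\lambda^{12}}\right\}.\qquad∎$$

When $d\ge1/\gamma$ we have $\sqrt d/\gamma\le d^{3/2}$, so Theorems 1 and 4 agree up to logarithmic factors. Algorithm 1 uses many short messages. The next theorem shows that few long messages cannot replace them.

**Theorem 5.** *Let $n\le d$ be a sufficiently large integer, and let $N\ge4n$. If*
$$r\le\frac{cn}{\log n}\qquad\text{and}\qquad\gamma\le\frac c{r\sqrt n\log n},$$
*then every $r$-round protocol that finds separators has cost $\Omega(n^2/r)$.*

*Proof.* Decrease $n$ by at most $4$, so that it is a multiple of $4$ smaller than $d$. Take $m=\lfloor c_3n/(r\log n)\rfloor$. Choose $c_3$ small enough that the hint of Lemma 7 satisfies $(r+1)(h+4)\le n/320$ whenever $m\ge1$. For small $c$, we have $m\ge1$ and the margin condition of Lemma 7 holds. Theorem 2 gives
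$$\frac18\le\frac{20(r+1)}n\left(h+4+\frac Cn\right)\le\frac1{16}+\frac{20(r+1)C}{n^2}.\qquad∎$$

For example, suppose $d\ge1/\gamma^2$ and $N=\lceil4/\gamma^2\rceil$. Protocols with polylogarithmically many rounds need $\tilde\Omega(1/\gamma^4)$ bits, whereas unrestricted protocols need only $\tilde O(1/\gamma^2)$.

**Corollary 1.** (Streaming) *Let $p\le cd/\log d$ and $\gamma\le c/(p\sqrt d\log d)$. A randomized $p$-pass algorithm that finds separators for arbitrarily ordered streams of at most $4d$ examples needs $\Omega(d^2/p^2)$ bits of memory.*

*Proof.* Place Alice's examples before Bob's. Exchanging the memory state gives a protocol with $2p-1$ messages. Apply Theorem 5 with $n=d$. ∎

**Corollary 2.** (Convex minimization) *Suppose Alice and Bob hold convex $1$-Lipschitz functions on the unit ball of $\mathbb R^d$. Finding a point that minimizes their sum to within $1/(2d)$, with probability $2/3$, requires $\tilde\Omega(d^{3/2})$ bits.*

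*Proof.* Let $\gamma=1/d$, and let each player's function be $\max_i(\gamma-\langle a_i,w\rangle)_+$ over that player's examples. The minimum of the sum is $0$, and every point with value below $\gamma$ is a separator. Apply Theorem 4. ∎

## 4 Related work

Balcan et al. [4] and Daumé et al. [12] studied the communication needed for distributed classification and gave protocols based on the Perceptron and on reweighting. Kane et al. [18] developed a general theory. Braverman et al. [8] treated halfspaces over finite domains, with lower bounds that are near-linear in the dimension. Jin, Huang and Li [17] gave a distributed support vector machine algorithm with square-root dependence on the dimension in its accuracy-dependent term, building on [1]. Their lower bound is at most linear in $d$ per machine. Bellet et al. [6] analyzed a distributed Frank–Wolfe method, with a lower bound that concerns deterministic algorithms for sparse approximation. *Our bounds apply to all randomized protocols whose output is a separating vector.* They do not apply to learners that may return a nonlinear classifier.

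Tsitsiklis and Luo [23] introduced two-party convex minimization and left a gap between near-linear and near-quadratic dependence on the dimension. Later work gives quadratic lower bounds for solving linear systems exactly [24], and improved protocols for regression and linear programming [14]. Exact solutions can take quadratically many bits just to write down. In Corollary 2, a solution takes only $O(d\log d)$ bits.

The closest work to ours is that of Dagan, Kur and Shamir [11]. They proved an $\Omega(d^2)$ memory bound for finding a separator in one pass, by a reduction from finding an approximate null vector. Lemma 7 follows that approach and adds a hint to control the margin. Corollary 1 extends the quadratic bound to any constant number of passes, at margin of order $1/(\sqrt d\log d)$.

Other lower bounds restrict how the algorithm accesses its data. Arjevani and Shamir [2] bound the number of rounds for a structured class of distributed methods. Matrix–vector query bounds are known for regression [7] and for linear separability [20]. The rotation-invariance step in Lemma 4 is standard in that literature. The averaging operator over subspaces in Lemma 2 was used in communication complexity by Klartag and Regev [19], for the vector-in-subspace problem.

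## 5 Conclusion

For $d\ge1/\gamma$, two machines need $\tilde\Theta(\min\{\sqrt d/\gamma,1/\gamma^2\})$ bits to find a separating hyperplane. Accelerated descent along shared random directions is therefore optimal in this range, up to logarithmic factors, among all protocols.

For $d<1/\gamma$, the complexity lies between $\tilde\Omega(d^{3/2})$ and $\tilde O(\min\{d^2,\sqrt d/\gamma\})$, and we have not closed this gap. Our argument stops at $d^{3/2}$ because of the term $L^3C/n$ in Theorem 3. The optimal trade-off between rounds and bits, and the dependence on the number of machines, also remain open.

## References

[1] Z. Allen-Zhu, Z. Liao, Y. Yuan. Optimization algorithms for faster computational geometry. ICALP, 2016.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[3] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.

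[4] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.

[5] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.

[6] A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, F. Sha. A distributed Frank–Wolfe algorithm for communication-efficient sparse learning. SDM, 2015.

[7] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[8] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces for two parties. COLT, 2021.

[9] H. Busemann, E. G. Straus. Area and normality. *Pacific Journal of Mathematics*, 1960.

[10] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 2009.

[11] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

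[12] H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT, 2012.

[13] R. J. Gardner. The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. *Advances in Mathematics*, 2007.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[15] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[16] E. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. *Mathematische Annalen*, 1991.

[17] Y. Jin, L. Huang, J. Li. SVM via saddle point optimization: new bounds and distributed algorithms. SWAT, 2018.

[18] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.

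[19] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[20] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. COLT, 2025.

[21] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.

[22] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 2009.

[23] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

[24] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

## A Proof of Theorem 1

**Reducing the dimension.** If $d$ exceeds $d'=\lceil K\gamma^{-2}\log N\rceil$, draw a shared $d'\times d$ matrix $\Phi$ with independent centered Gaussian entries of variance $1/d'$. Apply the Johnson–Lindenstrauss lemma [3] to the vectors $a_i$, $w^\star$ and $a_i\pm w^\star$. With probability at least $0.9$, all $i$ satisfy
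$$|\Phi a_i|\le2,\qquad|\Phi w^\star|\le2,\qquad\langle\Phi a_i,\Phi w^\star\rangle\ge\gamma/2.$$
The examples $\Phi a_i/2$ then satisfy Assumption 1 with margin $\gamma/8$. If $w$ separates them, $\Phi^\top w$ separates the original examples. We may thus assume $d=O(\gamma^{-2}\log N)$.

**Convergence with exact derivatives.** The function $f$ is convex and $1$-Lipschitz. Its second derivative in a direction $g$ is at most $\max_i\langle a_i,g\rangle^2$. For uniform signs $g$ and a fixed vector $u$,
$$\mathbb E\langle u,g\rangle^4\le3|u|^4,\qquad\mathbb E\max_i\langle a_i,g\rangle^4=O(\log^2N).$$
By Cauchy–Schwarz, we can choose $\Lambda=\Theta(\log N)$, with $\Lambda\ge1$, so that
$$\mathbb E\big[\langle u,g\rangle^2\max_i\langle a_i,g\rangle^2\big]\le\Lambda|u|^2.$$

Let $R=\log(100N)/\gamma$ and $\bar w=Rw^\star$, so that $f(\bar w)\le1/100$. Condition on the past at step $t$, and put $u=\nabla f(v)$. If $s$ is exact, then
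$$\mathbb Ef(w_t)\le f(v)-\frac{|u|^2}{2\Lambda},$$
$$\tfrac12\mathbb E|z_t-\bar w|^2=\tfrac12|z_{t-1}-\bar w|^2+c_t\langle u,\bar w-z_{t-1}\rangle+\tfrac12c_t^2d|u|^2.$$
The definition of $v$ and convexity give
$$c_t\langle u,\bar w-z_{t-1}\rangle\le c_tf(\bar w)+A_{t-1}f(w_{t-1})-A_tf(v).$$
Also $A_t=t(t+1)/(4d\Lambda)$, so $c_t^2d\le A_t/\Lambda$. Hence the potential
$$\Psi_t=A_t\big(f(w_t)-f(\bar w)\big)+\tfrac12|z_t-\bar w|^2$$
does not increase in conditional expectation. Take $M=\lceil20R\sqrt{d\Lambda}\rceil$, so that $A_M\ge100R^2$.

**Finite precision.** Assign $a_0$ to Alice. Each player who has examples sends two numbers to accuracy $\tau$: the logarithm of their total weight $\sum_ie^{-\langle a_i,v\rangle}$, and the weighted average of $\langle a_i,g\rangle$ over their examples. From these numbers, both players compute the same approximation of $s$, with error $O(\tau\sqrt d)$.

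Since $|s|=O(\sqrt d)$, all iterates and transmitted numbers are bounded by a fixed polynomial in $M$. Starting from any current state, the error in $s$ changes the next potential by at most $\tau\cdot\mathrm{poly}(M)$. Choosing $\tau=M^{-K}$ therefore gives $\mathbb E\Psi_M\le R^2$, and so $\mathbb Ef(w_M)\le1/50$. By Markov's inequality, $f(w_M)<\log2$ with probability greater than $0.9$.

Including the projection, the success probability exceeds $2/3$. The cost is $O(M\log M)$, which is within the stated bound. ∎

## B Proof of Lemma 6

Let $G$ be an $n\times n$ standard Gaussian matrix independent of $\theta$. We may realize $U^\perp$ and $V^\perp$ as the spans of the first and last $n/2$ rows of $GP_{\theta^\perp}$. Then
$$|GP_{\theta^\perp}v|\le\|G\|\,\mathrm{res}(v)\qquad\text{for all }v.\tag{13}$$

Let $\mathcal H=\{v:v_{\le m}=0\}$. Almost surely $\theta\notin\mathcal H$, so $\mathcal H'=P_{\theta^\perp}\mathcal H$ has dimension $n-m$. For $v\in\mathcal H$ and $v'=P_{\theta^\perp}v$, we have $v'_{\le m}=-\langle v,\theta\rangle\theta_{\le m}$. Therefore
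$$\langle v,\theta\rangle=-\langle v',b\rangle,\qquad\text{where }b=\frac{P_{\mathcal H'}\theta_{\le m}}{|\theta_{\le m}|^2}\text{ and }|b|\le\frac1{|\theta_{\le m}|}.$$

Given $\theta$, the restriction $G'$ of $G$ to $\mathcal H'$ is an $n\times(n-m)$ standard Gaussian matrix. For suitable constants and large $n$, each of the following holds with probability at least $0.98$.

1. $\|G\|\le3\sqrt n$.
2. $|\theta_{\le m}|^2\ge cm/n$. Indeed, this variable has the law of $X/(X+X')$ for independent $X\sim\chi_m^2$ and $X'\sim\chi^2_{n-m}$.
3. $b^\top(G'^\top G')^{-1}b\le K|b|^2/m$. Indeed, given $\theta$, the left side has the law of $|b|^2/\chi^2_{m+1}$.
4. $\sigma_{\min}(G')\ge cm/\sqrt n$. This follows from [22, Theorem 1.1], which for a standard Gaussian $n\times k$ matrix with $k\le n$ states that
$$\Pr\big[\sigma_{\min}\le t(\sqrt n-\sqrt{k-1})\big]\le(Kt)^{n-k+1}+e^{-cn}\qquad(t>0).$$

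When all four hold, every $v\in\mathcal H$ satisfies
$$|v|\le|v'|+|\langle v',b\rangle|\le|G'v'|\left(\frac1{\sigma_{\min}(G')}+\sqrt{b^\top(G'^\top G')^{-1}b}\right)\le K\frac{\sqrt n}m|G'v'|.$$
By (13), $|v|\le K(n/m)\,\mathrm{res}(v)$ on $\mathcal H$. For a general $v$, apply this bound to $v-v_{\le m}$ and use $\mathrm{res}(v_{\le m})\le\sqrt2\,|v_{\le m}|$. ∎
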